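# The Optimal Noise for Conditional Noise-Contrastive Estimation of Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Noise-Contrastive Estimation (CNCE) learns an Energy-Based Model by comparing each data point with a noisy partner, and its accuracy depends on how that partner is drawn. Yu et al. [2025] showed that drawing it from the data distribution gives twice the Cramér–Rao bound, but the best choice remained unknown. We solve this design problem for regular parametric models. An optimal noise exists, its error is given by an exact duality formula, and a pointwise condition characterizes it. With $d$ parameters, the factor $2$ can always be lowered to $2d/(d+1)$, which is sharp in the worst case. We further identify the models in which the factor is $1$, and show that a gain persists in high dimension when the score has few symmetric or log-concave modes. Finally, we attain the optimal error without an oracle, by reweighting a kernel density estimate.

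## 1 Introduction

Energy-Based Models (EBMs) specify a density up to a normalizing factor that is usually too costly to compute. Estimators avoid this factor by comparing energies at different points. When only nearby points are compared, as in Score Matching, the relative weights of distant modes are poorly estimated [Koehler et al., 2023].

Conditional Noise-Contrastive Estimation (CNCE) [Ceylan and Gutmann, 2018] lets the user decide which points to compare, through a conditional noise distribution. Yu et al. [2025] computed its asymptotic error and proved that an oracle noise, equal to the data distribution, comes within a factor $2$ of the Cramér–Rao bound. Yu et al. [2026] carried the formula over to a space-time variant. They describe its optimization over the noise as analytically difficult, and choose the noise heuristically.

To carry out this optimization, we view a noise as a way of *splitting the data distribution into weighted pairs of points*. The problem then becomes convex, and its dual is a geometric problem about balls that intersect pairwise. This gives the smallest error of CNCE in each model and the sharp constant over all models. In particular, the data distribution is never the optimal noise.

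## 2 Background

We write the model as $p_\theta=f_\theta/Z(\theta)$, with $\theta\in\mathbb R^d$ and $f_\theta>0$ on a Borel set $\mathcal X\subseteq\mathbb R^m$. Densities refer to a $\sigma$-finite measure $\lambda$. The data $X_1,\dots,X_N$ are independent draws from $p=p_{\theta^*}$. With $g=\nabla_\theta\log f_{\theta^*}$, the Fisher score is $S=g(X)-\mathbb E g(X)$ and the Fisher information is $I_F=\operatorname{Cov}(S)$.

**Conditional Noise-Contrastive Estimation loss** Given each $X_i$, draw $K$ independent partners $Y_{ij}$ from a noise $q(\cdot\mid X_i)$. With $\sigma$ the sigmoid, CNCE minimizes

$$\mathcal L_N(\theta)=-\frac{2}{NK}\sum_{i,j}\log\sigma\big(F_\theta(X_i,Y_{ij})\big),\qquad F_\theta(x,y)=\log\frac{f_\theta(x)\,q(y\mid x)}{f_\theta(y)\,q(x\mid y)}.\tag{1}$$

We allow any Markov kernel as the noise. It may also output a *label* $Z$ that records which kind of jump was made, as when local and global losses are mixed. Appendix A gives the details. Unless stated otherwise, $K=1$.

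**Known estimation error** Yu et al. [2025, Theorem 1] obtain the asymptotic covariance $C_1^{-1}C_2C_1^{-1}/N$, where, at $\theta^*$,

$$C_1=\mathbb E\big[\nabla F\nabla F^\top\sigma(F)\sigma(-F)\big],\qquad C_2=\mathbb E\big[\nabla F\nabla F^\top\sigma(-F)^2\big].\tag{2}$$

Their Corollary 2 evaluates it as $2I_F^{-1}/N$ for the oracle noise $q(y\mid x)=p(y)$.

**Choosing the noise in related losses** For ordinary Noise-Contrastive Estimation, Chehab et al. [2022] found that the optimal noise differs from the data distribution. The ranking variant becomes efficient as $K\to\infty$ [Ma and Collins, 2018], and has factor $1+1/K$ with oracle noise [Singh et al., 2023]. These works draw the noise independently of the point it is compared with. Ryu et al. [2024] analyze generalizations of the CNCE loss for a given noise. To our knowledge, the optimal conditional noise has not been determined.

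## 3 Solving the noise design problem by splitting the data into pairs

We assume throughout that the model is *regular* in the following sense. The matrix $I_F$ is invertible, and $\log f_\theta(x)$ is three times continuously differentiable on a ball around $\theta^*$. If $b_j(x)$ is the supremum on that ball of the norm of the $j$-th derivative, then $\mathbb Ee^{\epsilon b_1(X)}<\infty$ for some $\epsilon>0$, and $b_2(X),b_3(X)$ have all moments. Minimal exponential families are regular at interior parameters.

We first need the error formula in a form that covers singular noises and noises that change with $N$. Let $\mathcal G$ be the $\sigma$-field generated by the *unordered* pair $\{X,Y\}$ and the label. Define

$$\psi=S-\mathbb E[S\mid\mathcal G],\qquad C(q)=\mathbb E\operatorname{Cov}(S\mid\mathcal G),\qquad D(q)=\operatorname{Cov}\big(\mathbb E[\psi\mid X]\big).\tag{3}$$

**Proposition 1 (Estimation error for arbitrary noise)** *Both matrices in Eq. 2 equal $C=C(q)$. Fix $K$ and set*

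$$\Sigma_K(q)=\tfrac1K\,C^{-1}+\big(1-\tfrac1K\big)\,C^{-1}DC^{-1}.\tag{4}$$

*Let the noises $q_N$ satisfy $C(q_N)\succeq c\,\mathrm{Id}$ for some $c>0$, and $\Sigma_K(q_N)\to\Sigma$. There is a ball around $\theta^*$, depending only on $c$ and the model, on which $\mathcal L_N$ has a unique minimizer $\hat\theta$ with probability tending to one. Moreover, $\sqrt N(\hat\theta-\theta^*)\to\mathcal N(0,\Sigma)$ in law.*

In an exponential family the loss is convex, so $\hat\theta$ is the global minimizer. We call $\operatorname{tr}\Sigma$ the *error* and $\frac1d\operatorname{tr}(I_F\Sigma)$ the *relative error*. Both are infinite if $C$ is singular. After a linear change of parameters that makes $I_F=\mathrm{Id}$, they differ only by the factor $d$.

We now minimize the error. Call $u:\mathbb R^d\to[0,\infty)$ a *radius function* if it is 1-Lipschitz and

$$u(a)+u(b)\ge\|a-b\|\quad\text{for all }a,b.$$

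The inequality says that the closed balls with centres $a$ and radii $u(a)$ intersect pairwise. For a square-integrable random vector $T$, let

$$V(T)=\min\big\{\mathbb E\,u(T)^2:\ u\text{ is a radius function}\big\}.\tag{5}$$

**Theorem 2 (Optimal noise distribution)** *Let $K=1$.*

1. *The error is minimized by a noise without a label. All optimal noises share the same matrix $C(q)=C_*$, and*
$$\min_q\ \operatorname{tr}C(q)^{-1}=\max_{B\succ0}\ \frac{(\operatorname{tr}B)^2}{V(BS)}.\tag{6}$$
2. *Let $C(q)$ be invertible and $B=C(q)^{-1}$. Then $q$ is optimal if and only if some radius function $u$ satisfies $\|B\psi\|=u(BS)$ almost surely.*
3. *In that case, if $S$ has a Lebesgue density, then $B\psi=u(BS)\,\nabla u(BS)$ almost surely.*

The vector $B\psi$ is the influence function of the estimator. Under an optimal noise its length depends on the data point alone, and in part 3 so does its direction.

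Eq. 6 also locates the loss relative to maximum likelihood. If the balls had to share a *common* point, $V(T)$ would be $\operatorname{tr}\operatorname{Cov}(T)$ and Eq. 6 would give $\operatorname{tr}I_F^{-1}$. The price of comparing only two points at a time is therefore the gap between pairwise and common intersection. Our next result finds the largest possible price.

**Theorem 3 (Sharp universal constant)** *Let $\kappa=\frac{d-1}{d+1}$. Every regular model has a noise such that, for all $K\ge1$,*

$$\Sigma_K=\Big(1+\frac{\kappa}{K}\Big)I_F^{-1}.\tag{7}$$

*For $K=1$, a noise without a label achieves $\Sigma_1\preceq\frac{2d}{d+1}I_F^{-1}$. Conversely, for every $d$ there is a regular model in which every noise has relative error at least $1+\kappa/K$, for all $K$.*

The oracle noise gives $1+1/K$, so it is never optimal. To construct the better noise, we write $p$ as a mixture of distributions $\sum_i w_i\delta_{x_i}$ that have at most $d+1$ atoms and zero mean score. Within such a component, we jump from $x_i$ to $x_j$, $j\neq i$, with probability

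$$Q_{ij}=\frac{w_j}{1+\kappa}\Big(1+\frac{\kappa+2w_i}{\kappa+2w_j}\Big).\tag{8}$$

Many models do much better than the worst case, and some lose nothing.

**Proposition 4 (Fisher efficiency)** *Fix $K$. Some noise has $\Sigma_K=I_F^{-1}$ if and only if the measure*

$$\bar\mu(A)=\mathbb E\big[\|S\|\,\mathbf 1\{S\ne0,\ S/\|S\|\in A\}\big]$$

*on the unit sphere satisfies $\bar\mu(A)=\bar\mu(-A)$ for all Borel sets $A$.*

The constant in Theorem 3 approaches that of the oracle noise as $d$ grows. However, its worst case has $d+1$ modes. With fewer modes, the gain does not vanish.

**Theorem 5 (Combining jumps within and between modes)** *There is a universal constant $\gamma_0>1/2$ with the following property. Suppose that the law of $S$ is a mixture of $M$ components. Set $\gamma=1$ if each is symmetric about its mean, or $\gamma=\gamma_0$ if each is log-concave. In either case some noise satisfies*

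$$\frac1d\operatorname{tr}\big(I_F\,C(q)^{-1}\big)\le\bigg(\frac1{\sqrt\gamma}+\sqrt{\frac{2(M-1)}{d}}\bigg)^2.\tag{9}$$

This noise mixes global jumps with negatively correlated jumps inside a mode. When $M=o(d)$, the bound tends to $1$ for symmetric modes and to $1/\gamma_0<2$ for log-concave modes, whatever their weights and separation.

The noises above depend on $\theta^*$. We finally remove this dependence. Given a density estimate $\hat p$, a finite partition $(A_i)$ with masses $w_i=\int_{A_i}\hat p>0$, and a stochastic matrix $Q$, consider

$$\hat q(y\mid x)=Q_{ij}\,\hat p(y)/w_j,\qquad x\in A_i,\ y\in A_j.\tag{10}$$

**Theorem 6 (Optimal error without an oracle)** *Set aside $n$ data points, with $n\to\infty$ and $n=o(N)$. Suppose they provide estimates with $\tilde\theta\to\theta^*$ and $\int|\hat p-p|\to0$ in probability. From these points one can construct a partition, and a matrix $Q$ solving a finite convex program, such that CNCE with the noise in Eq. 10 on the remaining data satisfies*

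$$\sqrt N(\hat\theta-\theta^*)\to\mathcal N(0,C_*^{-1}).$$

No rate is required of either estimate. For Lebesgue densities on $\mathbb R^m$, a Gaussian Kernel Density Estimate (KDE) with bandwidth $h\to0$ and $nh^m\to\infty$ always qualifies [Devroye, 1983], so $p$ need not be smooth.

## 4 Examples

We evaluate these results on three families of models. Table 1 collects the outcomes.

Table 1: Relative error of CNCE with $K=1$. The Cramér–Rao bound is $1$.

| Model | Oracle noise | Optimal noise |
|---|---|---|
| Any regular model | $2$ | at most $2d/(d+1)$ |
| Weights of $d+1$ equally likely modes | $2$ | exactly $2d/(d+1)$ |
| Weights and tilts of 40 symmetric modes in $\mathbb R^{20}$ | $2$ | less than $1.43$ |
| Rates of $d$ independent exponentials, $d\to\infty$ | $2$ | tends to $12/\pi^2\approx1.22$ |

**Learning the weights of the modes** Let $f_\theta=\sum_{j=0}^de^{\theta\cdot v_j}p_j$. Here the densities $p_j$ have disjoint supports, and the $v_j$ form a centred regular simplex with $\|v_j\|^2=d$. At $\theta^*=0$ this is the worst case of Theorem 3. An optimal noise picks one of the *other* modes uniformly and samples from it. With two modes, it halves the error of the oracle noise.

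**Learning weights and shapes together** Let $f_\theta(x)=\sum_{j=1}^{40}e^{a_j+\beta_j\cdot x}p_j(x)$ on $\mathbb R^{20}$, with $a_1=0$ and true tilts $\beta_j=0$. Take the $p_j$ centrally symmetric with disjoint compact supports. Then $d=839$, and the score is affine on each mode. Make a global jump with probability $0.36$, and otherwise reflect the point through the centre of its mode. Eq. 15 below bounds the relative error by $(800/0.82+39/0.18)/839<1.43$.

**Learning a product model** Suppose that $S$ has independent, identically distributed coordinates, with unit variance, quantile function $H$ and finite Poincaré constant $C_P$. Let $\rho=\int_0^1H(t)H(1-t)\,dt$. Appendix C uses Eq. 6 to show that

$$\frac{2}{1-\rho+2C_P/d}\ \le\ \min_q\frac1d\operatorname{tr}C(q)^{-1}\ \le\ \frac2{1-\rho}.\tag{11}$$

The upper bound comes from antithetic variates [Hammersley and Morton, 1956], which are thus optimal as $d\to\infty$. For exponential coordinates, $\rho=1-\pi^2/6$ and $C_P=4$.

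## 5 Discussion

**CNCE for learning Energy-Based Models** Our results are asymptotic, and the error is the second moment of the limiting law. The lower bounds concern the loss in Eq. 1, with noise drawn independently across data points. They do not apply to other estimators, some of which are efficient under their own assumptions [Uehara et al., 2020]. Theorem 6 is a statistical guarantee: its partition can be exponentially large in $d$. For $K>1$ we determine the worst-case constant and the efficient models, but not the optimum in each model.

**Broader connections** Several classical ideas enter the proofs. The equality $C_1=C_2$ is the information identity for a conditional likelihood [Andersen, 1970]. Optimizing over splittings by concavity is familiar from Bayesian persuasion [Kamenica and Gentzkow, 2011], where two-point splittings have also been studied [Kolotilin et al., 2025]. Part 2 of Theorem 2 is an equivalence theorem in the style of Kiefer and Wolfowitz [1960]. Splittings that preserve the mean are classical [Winkler, 1988, Pinelis, 2009]. For odd $d$, the survey design of Rao et al. [1962] achieves the same variance factor on $d+1$ points as Eq. 8.

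Minimal radius functions are the points of the injective hull of $\mathbb R^d$ [Isbell, 1964], so $V$ is a variance measured in that hull. Our proofs give $\operatorname{tr}\operatorname{Cov}(T)\le\frac{2d}{d+1}V(T)$. Taking radii that are constant on the support recovers the variance form of Jung's theorem [Lim and McCann, 2022].

# Appendix

Appendix A defines CNCE for general noise. Appendix B proves the results of Section 3, and Appendix C proves Eq. 11.

## A Conditional Noise-Contrastive Estimation with general noise

A noise is a Markov kernel $q(dy,dz\mid x)$, with the label $z$ in a standard Borel space. Add the measure $\lambda(dx)q(dy,dz\mid x)$ to its image under the swap of $x$ and $y$. Let $q(y,z\mid x)$ be the density of the first measure with respect to this sum. The logit is

$$F_\theta=\log\frac{f_\theta(x)q(y,z\mid x)}{f_\theta(y)q(x,z\mid y)},$$

which lies in $(-\infty,\infty]$ almost surely. It reduces to Eq. 1 when the noise has a density and no label.

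**CNCE as a conditional likelihood** Put $w=\sigma(F_{\theta^*}(X,Y,Z))$. The dominating measure is symmetric, so Bayes' rule gives

$$\operatorname{Law}(X\mid\mathcal G)=w\delta_X+(1-w)\delta_Y,\qquad\psi=(1-w)\big(g(X)-g(Y)\big).\tag{12}$$

Since $\psi$ is a residual, $C=\mathbb E[\psi\psi^\top]=\mathbb E[\psi S^\top]\preceq I_F$. Erasing the label makes $\mathcal G$ smaller, so it can only increase $C$, by the law of total covariance.

## B Theoretical results

### B.1 Useful lemmas

A *$k$-splitting* of a probability measure $\mu$ is a random probability measure $\nu$, supported on at most $k$ points, with $\mathbb E\nu=\mu$. For a square-integrable random vector $T$, define

$$\mathcal C_k(T)=\{\mathbb E\operatorname{Cov}(\nu):\nu\text{ is a $k$-splitting of the law of }T\},\qquad\Phi_k(T)=\sup_{C\in\mathcal C_k(T)}\operatorname{tr}C.$$

Splittings can be *lifted*. If $T=h(U)$, replace each atom $t$ of $\nu$ by a draw from the law of $U$ given $T=t$, keeping its weight. This is a splitting of the law of $U$ whose image under $h$ is $\nu$.

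For any splitting of $\mu$ and any scalar or vector functions $h,h'\in L^2(\mu)$, the triangle inequality gives

$$\Big|\big(\mathbb E\operatorname{tr}\operatorname{Cov}_\nu h\big)^{1/2}-\big(\mathbb E\operatorname{tr}\operatorname{Cov}_\nu h'\big)^{1/2}\Big|\le\|h-h'\|_{L^2(\mu)}.\tag{13}$$

We write $\tau_r$ for the projection onto the centred ball of radius $r$.

**Lemma 7 (Noises are splittings)** *The set $\mathcal C_k(T)$ is convex and compact, and $|\Phi_k(T)^{1/2}-\Phi_k(T')^{1/2}|\le\|T-T'\|_{L^2}$. The set of all matrices $C(q)$ equals $\mathcal C_2(S)$.*

*Proof.* Convexity follows by choosing between two splittings at random.

For compactness, let $\nu_n$ be $k$-splittings of the law $\mu$ of $T$. Given $\eta>0$, choose compact sets $E_j$ with $\mu(E_j^c)\le\eta4^{-j}$. By Markov's inequality, with probability at least $1-\eta$ we have $\nu_n(E_j^c)\le2^{-j}$ for all $j\geq1$. Hence the laws of the $\nu_n$ are tight, and a subsequence converges in law to some $\nu$. This limit has mean $\mu$. It is supported on at most $k$ points, because such measures form a weakly closed set.

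The map $\nu\mapsto\operatorname{Cov}_\nu\tau_r$ is bounded and continuous, so its expectations converge along the subsequence. Eq. 13, applied to one-dimensional projections, shows that $\mathbb E\operatorname{Cov}_\nu\tau_r\to\mathbb E\operatorname{Cov}(\nu)$ as $r\to\infty$, uniformly over splittings. Thus $\mathbb E\operatorname{Cov}(\nu_n)\to\mathbb E\operatorname{Cov}(\nu)$ along the subsequence.

The Lipschitz bound follows by lifting to $U=(T,T')$ and using Eq. 13.

Finally, each noise gives the 2-splitting $\operatorname{Law}(S\mid\mathcal G)$. Conversely, lift a 2-splitting of the law of $S$ to a splitting $\nu$ of $p$. Draw $X$ from $\nu$, let $Y$ be the other atom (or $X$ if there is none), and set $Z=\nu$. The law of $(Y,Z)$ given $X$ is a noise with $\operatorname{Law}(X\mid\mathcal G)=\nu$. □

**Lemma 8 (Duality)** *The minimum in Eq. 5 is attained, and $\Phi_2(T)=V(T)$. A 2-splitting $\nu$ and a radius function $u$ satisfy $\mathbb E\operatorname{tr}\operatorname{Cov}(\nu)=\mathbb Eu(T)^2$ if and only if, almost surely, $u(a)=\|a-\operatorname{mean}(\nu)\|$ at each atom $a$ of $\nu$.*

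*Proof.* For $\nu=w\delta_a+(1-w)\delta_b$ and any radius function $u$,

$$\begin{aligned}\int u^2d\nu&=w(1-w)\big(u(a)+u(b)\big)^2+\big(wu(a)-(1-w)u(b)\big)^2\\&\ge w(1-w)\|a-b\|^2=\operatorname{tr}\operatorname{Cov}(\nu).\end{aligned}$$

If $0<w<1$, equality means $u(a)=(1-w)\|a-b\|$ and $u(b)=w\|a-b\|$. For a single atom, it means that $u$ vanishes there. Taking expectations proves $\Phi_2(T)\le\mathbb Eu(T)^2$ and the equality condition.

It remains to find $u$ with $\mathbb Eu(T)^2\le\Phi_2(T)$. Suppose first that the law $\mu$ of $T$ has finite support $E$. As a function of the law, $\Phi_2$ is finite and concave on the simplex of probability measures on $E$. The point $\mu$ is in its relative interior. So there is a supporting affine function, given by some $h:E\to\mathbb R$ with $\int h\,d\nu\ge\Phi_2(\nu)$ for all $\nu$ and equality at $\mu$.

Point masses show that $h\ge0$. Two-point measures show that

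$$\|a-b\|^2\le\inf_{0<w<1}\Big(\frac{h(a)}{1-w}+\frac{h(b)}w\Big)=\big(\sqrt{h(a)}+\sqrt{h(b)}\big)^2,\qquad a,b\in E.$$

By the triangle inequality, $u(t)=\min_{a\in E}\big(\sqrt{h(a)}+\|t-a\|\big)$ is a radius function. It satisfies $u^2\le h$ on $E$, as required.

In general, take finitely valued $T_n\to T$ in $L^2$, with optimal radius functions $u_n$. By Lemma 7,

$$\|u_n(T)\|_{L^2}\le\Phi_2(T_n)^{1/2}+\|T-T_n\|_{L^2}\longrightarrow\Phi_2(T)^{1/2}.$$

In particular $u_n(0)\le\mathbb Eu_n(T)+\mathbb E\|T\|$ is bounded. By the Arzelà–Ascoli theorem, a subsequence converges pointwise to a radius function $u$. Fatou's lemma gives $\mathbb Eu(T)^2\le\Phi_2(T)$. □

The next lemma is a known form of Carathéodory's theorem. We include a short proof.

**Lemma 9 (Centred splittings)** *The law of a centred, square-integrable $T\in\mathbb R^d$ has a $(d+1)$-splitting that is almost surely centred.*

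*Proof.* If $T$ is finitely valued, the probability measures on its support with mean $\mathbb ET$ form a polytope defined by $d+1$ linear equations. Its vertices have at most $d+1$ atoms, so $\Phi_{d+1}(T)=\operatorname{tr}\operatorname{Cov}(T)$. By Lemma 7, this identity extends to all square-integrable $T$, and the supremum is attained. By the law of total variance, the mean of an optimal $\nu$ is almost surely $\mathbb ET$. □

**Lemma 10 (Several noise samples)** *If $C=C(q)$ is invertible, then $\Sigma_K(q)\succeq I_F^{-1}+\frac1K(C^{-1}-I_F^{-1})$.*

*Proof.* The cross-covariance of $\mathbb E[\psi\mid X]$ and $S$ is $C$. The Schur complement of their joint covariance matrix gives $D\succeq CI_F^{-1}C$. Substitute this in Eq. 4. □

### B.2 Proof of Proposition 1

We have $\nabla F=g(X)-g(Y)$. By Eq. 12, $C_1=\mathbb E\operatorname{Cov}(S\mid\mathcal G)$ and $C_2=\mathbb E[\psi\psi^\top]$, so both equal $C$.

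**Derivatives of the loss** Let $\nu=\operatorname{Law}(X\mid\mathcal G)$ and $r_\theta=f_\theta/f_{\theta^*}$. Up to a term free of $\theta$, the loss $-\log\sigma(F_\theta)$ of one pair is

$$\ell(\theta)=-\log r_\theta(X)+\log\nu(r_\theta).$$

With $J=\nabla^2\log f_{\theta^*}$, this gives

$$\nabla\ell(\theta^*)=-\psi,\qquad\nabla^2\ell(\theta^*)=\nu(J)-J(X)+\operatorname{Cov}_\nu g.$$

Their means are $0$ and $C$. By Jensen's inequality, their fourth moments are bounded independently of $q$.

Put $b=(1+b_1+b_2+b_3)^3$, and let $\nu_\theta$ be the probability measure proportional to $r_\theta\nu$. The third derivative of $\log\nu(r_\theta)$ is a sum of joint cumulants, under $\nu_\theta$, of at most three derivatives of $\log f_\theta$. By Hölder's inequality, $\|\nabla^3\ell(\theta)\|$ is therefore at most a constant times $b(X)+\nu_\theta(b)$.

Choose $\delta\le\epsilon/8$ smaller than the radius of the ball of regularity. Since $1/\nu(r_\theta)\le\nu(1/r_\theta)$, we have

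$$\nu_\theta(b)\le\nu(be^{\delta b_1})\,\nu(e^{\delta b_1})\qquad\text{for }\|\theta-\theta^*\|\le\delta.$$

By the Cauchy–Schwarz and Jensen inequalities, the second moment of the right side is at most $\big(\mathbb E[b^4e^{4\delta b_1}]\,\mathbb Ee^{4\delta b_1}\big)^{1/2}$. This is finite and independent of $q$.

**Expansion of the estimator** The loss $\mathcal L_N/2$ is an average of $N$ independent terms. By Chebyshev's inequality, its Hessian at $\theta^*$ is $C(q_N)+o_P(1)$. For the same reason, with probability tending to one, its Hessian is $L_0$-Lipschitz on the $\delta$-ball, for some $L_0$ depending only on the model.

With probability tending to one, $\mathcal L_N/2$ is then $c/2$-strongly convex on the ball of radius $\min(\delta,c/(4L_0))$. Its gradient at $\theta^*$ is $O_P(N^{-1/2})$. So its minimizer on this ball is unique, interior, and within $O_P(N^{-1/2})$ of $\theta^*$. Taylor's formula gives

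$$\sqrt N(\hat\theta-\theta^*)=\frac1{\sqrt N}\sum_{i=1}^NC(q_N)^{-1}\frac1K\sum_{j=1}^K\psi_{ij}+o_P(1).$$

Conditioning on $X_i$ shows that $\frac1K\sum_j\psi_{ij}$ has covariance $D+(C-D)/K$. The summands are thus centred, with covariance $\Sigma_K(q_N)$ and bounded fourth moments. Lyapunov's central limit theorem completes the proof. □

### B.3 Proof of Theorem 2

**Existence and value** The set $\mathcal C_2(S)$ is convex and compact. It contains $I_F/2$, the matrix of the oracle noise. The function $C\mapsto\operatorname{tr}C^{-1}$ is lower semicontinuous, and strictly convex where finite. It therefore has a unique minimizer $C_*$. By Lemma 7 some noise attains $C_*$, and erasing its label preserves optimality.

For $B\succ0$ we have $\mathcal C_2(BS)=B\,\mathcal C_2(S)B$. Lemma 8 gives $V(BS)=\max_q\operatorname{tr}(BC(q)B)$. By the Cauchy–Schwarz inequality, every invertible $C\in\mathcal C_2(S)$ satisfies

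$$(\operatorname{tr}B)^2\le\operatorname{tr}(BCB)\operatorname{tr}C^{-1}\le V(BS)\operatorname{tr}C^{-1}.\tag{14}$$

Let $B_*=C_*^{-1}$. Differentiating $\operatorname{tr}C^{-1}$ along the segment from $C_*$ to any $C\in\mathcal C_2(S)$ gives $\operatorname{tr}(B_*CB_*)\le\operatorname{tr}B_*$, with equality at $C_*$. Hence $V(B_*S)=\operatorname{tr}B_*$. So Eq. 14 is an equality at $(B_*,C_*)$, which proves Eq. 6.

**Characterization** Let $B=C(q)^{-1}$, so that $\mathbb E\|B\psi\|^2=\operatorname{tr}B$. If $q$ is optimal, this equals $V(BS)$. Apply the equality condition of Lemma 8 to the splitting $\operatorname{Law}(BS\mid\mathcal G)$ and a minimizing $u$. It gives $u(BS)=\|B\psi\|$ almost surely.

Conversely, this identity implies $V(BS)\le\operatorname{tr}B$. By Eq. 14, every noise then has error at least $\operatorname{tr}B$, which is the error of $q$.

**Direction of the jumps** Suppose $S$ has a density. By Rademacher's theorem, $u$ is almost surely differentiable at $a=BS$. If $u(a)=0$, both sides of the claimed identity vanish. Otherwise $\operatorname{Law}(BS\mid\mathcal G)$ has a second atom $b\ne a$, and the equality condition gives $u(a)+u(b)=\|a-b\|$. Thus $a$ minimizes $t\mapsto u(t)-\|t-b\|$, and $\nabla u(a)=(a-b)/\|a-b\|$. By Eq. 12, $B\psi$ has this direction, and its length is $u(a)$. □

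### B.4 Proof of Theorem 3

**Construction of the noise** Apply Lemma 9 to $S$ and lift the result to a splitting $\nu=\sum_{i=1}^kw_i\delta_{x_i}$ of $p$. Here $k\le d+1$, all $w_i>0$, and the scores $s_i$ of the atoms satisfy $\sum_iw_is_i=0$.

Put $t_i=\kappa+2w_i$. The function $w\mapsto w/(\kappa+2w)$ is concave on $(0,\infty)$, so

$$\sum_j\frac{w_j}{t_j}\le\frac1{\kappa+2/k}\le\frac1{\kappa+2/(d+1)}=1.$$

The numbers in Eq. 8 therefore satisfy

$$\sum_{j\ne i}Q_{ij}=\frac{1-2w_i+t_i\sum_jw_j/t_j}{1+\kappa}\le1.$$

Assign the remaining probability to $Q_{ii}$. Given $\nu$, set $(X,Y)=(x_i,x_j)$ with probability $w_iQ_{ij}$, and let $Z=\nu$. Then $X\sim p$, and the law of $(Y,Z)$ given $X$ is a noise.

**Its error** For $i\ne j$,

$$w_iQ_{ij}=\frac{w_iw_j(t_i+t_j)}{(1+\kappa)\,t_j}.$$

Given $\nu$ and the pair $\{x_i,x_j\}$, the data point is thus $x_i$ with probability $t_i/(t_i+t_j)$. On the jump from $x_i$ to $x_j$, Eq. 12 gives $\psi=\frac{t_j}{t_i+t_j}(s_i-s_j)$. Therefore

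$$\mathbb E[\psi\mid\nu,X=x_i]=\frac1{1+\kappa}\sum_jw_j(s_i-s_j)=\frac{s_i}{1+\kappa}.$$

It follows that $C=\mathbb E[\psi S^\top]=I_F/(1+\kappa)$ and $D=I_F/(1+\kappa)^2$. Eq. 4 now gives Eq. 7. Erasing the label proves the statement for $K=1$, since $1+\kappa=2d/(d+1)$.

**Sharpness** Take the first model of Section 4 at $\theta^*=0$. The score is uniform on the $v_j$, so $I_F=\mathrm{Id}$. Distinct vertices satisfy $\|v_i-v_j\|^2=2(d+1)$. A distribution on two vertices thus has total variance at most $(d+1)/2$. Hence every noise has $\operatorname{tr}C\le(d+1)/2$, and

$$\operatorname{tr}C^{-1}\ge\frac{d^2}{\operatorname{tr}C}\ge d(1+\kappa).$$

Lemma 10 gives $\operatorname{tr}\Sigma_K\ge d(1+\kappa/K)$. □

### B.5 Proof of Proposition 4

By Lemma 10 and $C\preceq I_F$, the equality $\Sigma_K=I_F^{-1}$ forces $C=I_F$, that is, $\mathbb E[S\mid\mathcal G]=0$. Conversely, that condition gives $\psi=S$ and $\Sigma_K=I_F^{-1}$. By Lemma 7, efficiency is therefore possible exactly when the law $\mu$ of $S$ has an almost surely centred 2-splitting.

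Suppose $\nu$ is such a splitting. Either $\nu=\delta_0$, or its atoms $a,b$ point in opposite directions and $w\|a\|=(1-w)\|b\|$. In both cases the associated measure $\bar\nu$ on the sphere is symmetric. Hence so is $\bar\mu=\mathbb E\bar\nu$.

Now suppose $\bar\mu$ is symmetric. Disintegrate $\|a\|\mu(da)=\int\mu_\omega(da)\,\bar\mu(d\omega)$, where $\mu_\omega$ is a probability measure on the open ray through $\omega$. The measure $\Gamma=\int\mu_\omega\otimes\mu_{-\omega}\,\bar\mu(d\omega)$ is invariant under swapping its arguments.

Take $\nu=\delta_0$ with probability $\mu(\{0\})$. On the remaining event, distribute $(a,b)$ according to $\Gamma(da,db)/\|a\|$, which has mass $1-\mu(\{0\})$, and set

$$\nu=\frac{\|b\|\delta_a+\|a\|\delta_b}{\|a\|+\|b\|}.$$

This measure is centred. For bounded $\phi$ with $\phi(0)=0$, the symmetry of $\Gamma$ gives

$$\mathbb E\,\nu(\phi)=\int\frac{\|b\|\phi(a)/\|a\|+\phi(b)}{\|a\|+\|b\|}\,d\Gamma=\int\frac{\phi(a)}{\|a\|}\,d\Gamma=\int\phi\,d\mu.$$

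So $\nu$ splits $\mu$. □

### B.6 Proof of Theorem 5

We first show that each component, with random vector $T$, has a 2-splitting with $\mathbb E\operatorname{Cov}(\nu)\succeq\gamma\operatorname{Cov}(T)$. In the symmetric case, take $\nu=\frac12(\delta_T+\delta_{2\mathbb ET-T})$.

**Coupling a log-concave component with a Gaussian** Point masses are trivial, and splittings commute with affine maps. We may therefore assume that $T\in\mathbb R^k$ is centred with identity covariance.

We use the slicing theorem [Klartag and Lehec, 2025, Eqs. 3 and 6 of the arXiv version]. It states that there is a universal $L<\infty$ such that every log-concave vector in $\mathbb R^j$ with identity covariance has differential entropy $h\ge-j\log L$. Set $c=1/(L\sqrt{2\pi e})$. The exponential law shows that $L\ge1/e$, so $c^2<1/2$.

Let $A\succeq0$, and work in an orthonormal eigenbasis of $A$ with decreasing eigenvalues. As in Talagrand [1996], transport one coordinate at a time. Given $T_{<i}$, write $T_i=R_i(G_i)$, with $G_i$ standard normal and $R_i$ increasing. The map $R_i$ is continuously differentiable because the conditional density is log-concave. Each $G_i$ is independent of $T_{<i}$, so $G$ is a standard Gaussian vector.

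Gaussian integration by parts, Jensen's inequality and a change of variables give

$$\mathbb E[T_iG_i]=\mathbb ER_i'(G_i)\ge\exp\mathbb E\log R_i'(G_i)=e^{h(T_i\mid T_{<i})}/\sqrt{2\pi e}.$$

Marginals of $T$ are log-concave with identity covariance. By the arithmetic-geometric mean inequality and the chain rule for entropy,

$$\sum_{i\le j}\mathbb E[T_iG_i]\ge j\,e^{h(T_1,\dots,T_j)/j}/\sqrt{2\pi e}\ge cj\qquad\text{for all }j\le k.$$

Summation by parts yields $\mathbb E[T^\top AG]\ge c\operatorname{tr}A$.

The matrices $\mathbb E[TG^\top]$, over all couplings of $T$ with a standard Gaussian, form a compact convex set. Apply the minimax theorem to this set and $\{A\succeq0:\operatorname{tr}A=1\}$. It gives a single coupling with $\mathbb E[(v\cdot T)(v\cdot G)]\ge c$ for every unit vector $v$.

**A negatively correlated pair** Let $G,G'$ be jointly Gaussian standard vectors with $\mathbb E[GG'^\top]=-t\,\mathrm{Id}$, where $t=c^2/(2(1-c^2))<1$. Given them, draw $T$ from $G$ and $T'$ from $G'$ independently, using this coupling.

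Fix a unit vector $v$, and let $\phi_j$ be the Hermite component of degree $j$ of $\mathbb E[v\cdot T\mid G]$. Then $\phi_0=0$, $\|\phi_1\|_{L^2}\ge c$ and $\sum_j\|\phi_j\|_{L^2}^2\le1$. By Mehler's formula,

$$\mathbb E[(v\cdot T)(v\cdot T')]=\sum_j(-t)^j\|\phi_j\|_{L^2}^2\le-tc^2+t^2(1-c^2)=-\frac{c^4}{4(1-c^2)}.$$

The splitting $\nu=\frac12(\delta_T+\delta_{T'})$ therefore satisfies

$$\mathbb E\operatorname{Cov}(\nu)=\tfrac14\mathbb E\big[(T-T')(T-T')^\top\big]\succeq\gamma_0\,\mathrm{Id},\qquad\gamma_0=\frac12+\frac{c^4}{8(1-c^2)}.$$

The sharp value $L=1/e$ announced by OpenAI [2026] would give $1/\gamma_0<1.85$. The theorem does not rely on it.

**Adding global jumps** Reparameterize so that $I_F=\mathrm{Id}$. Let $W$ be the covariance of the component means. Then $0\preceq W\preceq\mathrm{Id}$, and $W$ has rank $r\le M-1$.

With probability $\alpha$, use the splitting of the oracle noise. Otherwise, draw a component according to its weight and use its splitting. By Lemma 7, this gives a noise with

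$$C\succeq\tfrac\alpha2\,\mathrm{Id}+(1-\alpha)\gamma(\mathrm{Id}-W).$$

If $M=1$, take $\alpha=0$. Otherwise, treating the kernel and the range of $W$ separately,

$$\operatorname{tr}C^{-1}\le\frac{d-r}{\alpha/2+(1-\alpha)\gamma}+\frac{2r}\alpha\le\frac d{(1-\alpha)\gamma}+\frac{2(M-1)}\alpha.\tag{15}$$

The minimum of the last expression over $\alpha\in(0,1)$ is $\big(\sqrt{d/\gamma}+\sqrt{2(M-1)}\big)^2$. □

### B.7 Proof of Theorem 6

**Construction of the noise** Let $\tilde g=\nabla\log f_{\tilde\theta}$, and let $\hat v$ be the average of $\|\tilde g\|^2$ over the $n$ reserved points. Let $R$ be the largest $r\in[0,n]$ with $\int\|\tau_r\tilde g\|^2\hat p\le\hat v$. Obtain $\hat g$ by rounding each coordinate of $\tau_R\tilde g$ toward zero to a multiple of $1/n$.

The cells $A_i$ are the level sets $\{\hat g=g_i\}$ of positive $\hat p$-mass. Add the remaining $\hat p$-null set to $A_1$. Choose $Q$ to minimize $\operatorname{tr}\hat C(Q)^{-1}$ over stochastic matrices, where

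$$\hat C(Q)=\sum_{i<j}\frac{w_iQ_{ij}\,w_jQ_{ji}}{w_iQ_{ij}+w_jQ_{ji}}\,(g_i-g_j)(g_i-g_j)^\top$$

and $0/0=0$. This program is convex, because $ab/(a+b)$ is concave and the trace of the inverse is convex and decreasing.

**Convergence of the estimated score** Near $\theta^*$ we have $\|\tilde g-g\|\le b_2\|\tilde\theta-\theta^*\|$, so $\hat v\to\mathbb E\|g\|^2$ in probability. Arguing along subsequences, we may assume that $\hat v$, $\tilde\theta$ and $\hat p$ converge almost surely. Fix such an outcome.

If $\mathbb P(\|g\|>r)>0$, then $\int\|\tau_r\tilde g\|^2\hat p\to\mathbb E\|\tau_rg\|^2<\mathbb E\|g\|^2$, so eventually $R\ge r$. Hence $\liminf R\geq\operatorname{ess\,sup}\|g\|$, and $\hat g\to g$ almost everywhere under $p$.

By construction, $\int\|\hat g\|^2\hat p\le\hat v$. Since $\|a-\tau_ra\|^2\le\|a\|^2-\|\tau_ra\|^2$, for each fixed $r$,

$$\limsup_n\int\|\hat g-\tau_r\hat g\|^2\hat p\le\mathbb E\|g\|^2-\mathbb E\|\tau_rg\|^2.\tag{16}$$

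The right side tends to zero as $r\to\infty$.

**Stability over all noises** Write $C(q;p',h)=\mathbb E\operatorname{Cov}(h(X)\mid\mathcal G)$ when $X\sim p'$. For a unit vector $v$,

$$v^\top C(q;p',h)\,v=\inf_\phi\mathbb E\big(v\cdot h(X)-\phi(\{X,Y\},Z)\big)^2.$$

If $\|h\|\le r$, we may restrict to $|\phi|\le r$. Replacing $\hat p$ by $p$ then changes this quantity by at most $4r^2\int|\hat p-p|$, for every $q$.

Now pass successively through

$$(\hat p,\hat g),\qquad(\hat p,\tau_r\hat g),\qquad(p,\tau_r\hat g),\qquad(p,g).$$

Eqs. 13 and 16 control the first step, and the preceding bound controls the second. Eq. 13 and dominated convergence control the third. Letting $n\to\infty$ and then $r\to\infty$ gives

$$\sup_q\|C(q;\hat p,\hat g)-C(q)\|\to0.\tag{17}$$

**Optimality in the limit** By Eq. 12, $C(\hat q;\hat p,\hat g)=\hat C(Q)$. Let $q_*$ be an optimal noise, and let $Q'$ be its matrix of transition probabilities between cells when $X\sim\hat p$. Conditioning only on the unordered pair of cells increases the expected conditional covariance, so $\hat C(Q')\succeq C(q_*;\hat p,\hat g)$. Consequently,

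$$\operatorname{tr}\hat C(Q)^{-1}\le\operatorname{tr}C(q_*;\hat p,\hat g)^{-1}\longrightarrow\operatorname{tr}C_*^{-1}.$$

The matrices $C(\hat q)$ lie in the compact set $\mathcal C_2(S)$. By Eq. 17 and lower semicontinuity, each of their limit points has error at most $\operatorname{tr}C_*^{-1}$. Uniqueness of $C_*$ gives $C(\hat q)\to C_*$.

Apply Proposition 1 conditionally on the reserved points, with $c=\lambda_{\min}(C_*)/2$. The limiting law does not depend on those points, and $(N-n)/N\to1$. This proves the theorem. □

## C Details for the product model

**Upper bound** Let $S_i=H(U_i)$ and $S'_i=H(1-U_i)$, with independent uniform $U_i$. The splitting $\frac12(\delta_S+\delta_{S'})$ has expected covariance $\frac{1-\rho}2\mathrm{Id}$. Lemma 7 gives the upper bound in Eq. 11.

**Lower bound** The antithetic coupling minimizes the correlation in each coordinate. Any coupling of two copies $S,S'$ therefore has $\mathbb E\|S-S'\|\le\sqrt{2d(1-\rho)}$. Fix $\eta>0$. Kantorovich duality [Villani, 2009, Theorem 5.10] provides integrable functions with

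$$\phi(a)+\chi(b)\ge\|a-b\|\ \text{ for all }a,b,\qquad\mathbb E\phi(S)+\mathbb E\chi(S)\le\sqrt{2d(1-\rho)}+\eta.$$

Their average $u_0=(\phi+\chi)/2$ satisfies $u_0(a)+u_0(b)\ge\|a-b\|$, and in particular $u_0\ge0$. Hence $u(t)=\inf_a\big(u_0(a)+\|t-a\|\big)$ is a radius function with $u\le u_0$.

The Poincaré inequality tensorizes and $u$ is 1-Lipschitz, so $\operatorname{Var}u(S)\le C_P$. Letting $\eta\to0$ gives

$$V(S)\le\frac{d(1-\rho)}2+C_P.$$

Taking $B=\mathrm{Id}$ in Eq. 6 proves the lower bound in Eq. 11. □
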